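# Weight Sets and the Price of Scalarization in Stochastic Dominance Constraints on Nonnegative Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\mathcal C$-dominance constraint compares two random vectors through their weighted sums, with weights in a convex set $\mathcal C$. We ask what it guarantees to a risk-averse decision maker whose trade-offs lie in $\mathcal C$ but vary with the outcome. For losses whose weighted sums are nonnegative, the *price* of $\mathcal C$ is the least factor by which the benchmark must be inflated so that every such decision maker accepts every dominating outcome. We show that the price agrees, within a factor $1+e$, with a deterministic invariant of $\mathcal C$, and we compute this invariant exactly for ellipsoidal and semidefinite cones. The price of an ellipsoidal cone lies between 9 and 34, for every number $m\ge3$ of criteria and over all integrable distributions. Cutting the cone with one sign constraint makes the price unbounded: for fixed $m$, it has order $\sqrt{\log N}$ on benchmarks with at most $N$ equally likely scenarios. Over all convex weight sets, the largest price has order $m\log N/\log(m\log N)$ for $N\ge4m$. As a by-product, we extend John's ellipsoid theorem to finite chains of symmetric convex bodies in $\mathbb R^r$, with the optimal constant $2r-1$.

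**Key Words:** Stochastic Programming, Multivariate Stochastic Dominance, Expected Utility, Sample Average Approximation, Convex Cones, John's Theorem

## 1 Introduction

Stochastic dominance constraints, introduced by Dentcheva and Ruszczyński (2003), are justified by expected utility theory. If a scalar outcome dominates a benchmark in second order, then every risk-averse decision maker prefers it, and no utility function has to be elicited.

With several criteria, the usual approach is to require dominance of weighted sums. Dentcheva and Ruszczyński (2009) use all nonnegative weights, and Homem-de-Mello and Mehrotra (2009) use a polyhedron of weights. Hu et al. (2012) allow any convex set, in order to use the nonnegative part of a confidence ellipsoid estimated from a survey. They call the relation $\mathcal C$-dominance and solve the resulting programs by Sample Average Approximation (SAA). Scalarization makes these methods possible, but it gives up the original guarantee. We measure how much of that guarantee survives, and how this depends on the weight set.

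We work with losses. Dominance depends only on the closed conical hull of the weights, so $\mathcal C\subseteq\mathbb R^m_+$ denotes a nonzero closed convex cone.

**Definition 1.1** *For integrable random vectors $X,Y$ in $\mathbb R^m$, write $X\preceq_{\mathcal C}Y$ if*
$$E(v^TX-\eta)_+\le E(v^TY-\eta)_+\qquad\text{for all }v\in\mathcal C,\ \eta\in\mathbb R. \tag{1.1}$$

This is $\mathcal C$-dominance of $-X$ over $-Y$. Let $\mathcal C^*=\{x:v^Tx\ge0\text{ for all }v\in\mathcal C\}$, and write $x\le_{\mathcal C}y$ if $y-x\in\mathcal C^*$. Throughout the paper we assume:

(A0) The random vectors being compared take values in $\mathcal C^*$.

This holds for every $\mathcal C$ when the losses are componentwise nonnegative.

Let $\mathcal F(\mathcal C)$ be the class of convex functions $f:\mathbb R^m\to\mathbb R$ that are nondecreasing for $\le_{\mathcal C}$. Equivalently, all their subgradients lie in $\mathcal C$. These are the disutilities of the risk-averse decision makers whose marginal trade-offs always belong to $\mathcal C$. Orders defined by such classes are treated in Müller and Stoyan (2002) and used as constraints by Armbruster and Luedtke (2015).

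**Definition 1.2** *The price $K(\mathcal C)$ is the infimum of the numbers $K>0$ such that $X\preceq_{\mathcal C}Y$ implies*
$$Ef(X)\le Ef(KY)\qquad\text{for all }f\in\mathcal F(\mathcal C). \tag{1.2}$$
*The price $K(\mathcal C,N)$ is defined in the same way, for discrete benchmarks $Y$ whose values each have probability at least $1/N$.*

The second quantity covers SAA problems with $N$ samples. Both prices are at least 1. For an example, take $\mathcal C=\mathbb R^m_+$. Let $X$ be a uniformly random coordinate vector, and let $Y$ equal the all-ones vector $\mathbf 1$ with probability $1/m$ and 0 otherwise. Then $X\preceq_{\mathcal C}Y$, and $f(x)=\max_ix_i$ shows that $K(\mathbb R^m_+)\ge m$.

It is known that comparing weighted sums is strictly weaker than comparing all convex functions; see Pinelis (2025) and Guéant (2026) for recent examples. Implications up to a universal factor have been obtained by allowing all signed weights and restricting the law of the benchmark. This was done for Gaussian vectors by van Handel (2025), for log-concave vectors by Zhao (2026), and for Rademacher series by Bednorz and Martynek (2026). Here the laws are arbitrary, subject to (A0), and the structure is placed on the weights. We know of no earlier analysis of this kind.

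Section 3 reduces the price of any weight set to a deterministic constant. Section 4 computes that constant for ellipsoidal and semidefinite cones. In particular, ellipsoidal weights restore the expected utility guarantee up to an absolute factor, whatever the number of criteria. Section 5 shows that smooth, positively curved regions have finite price, whereas an ellipsoid truncated by a sign constraint does not. Section 6 determines the worst case over all weight sets, up to absolute constants. Section 7 applies the results to the SAA method.

## 2 Notation and Basic Propositions

We normalize $f(0)=0$, so that $f\ge0$ on $\mathcal C^*$. After rescaling the argument of $f$, (1.2) reads $Ef(X/K)\le Ef(Y)$. Under (A0) it suffices to check (1.1) for $\eta\ge0$. We write $\mathrm{Lip}(f)$ for the Lipschitz constant in the maximum norm. Logarithms are natural.

In proving upper bounds we may assume that $X$ takes finitely many values. Indeed, conditional expectations of $X$ on finite partitions lie in $\mathcal C^*$ and do not increase the left side of (1.1). They can be chosen to converge to $X$ a.e., and Fatou's lemma then applies.

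**Proposition 2.1** *Let $f\in\mathcal F(\mathcal C)$, $K>0$ and $b(x):=f(x/K)$.*

*(1) For each $x\in\mathcal C^*$ there is $\phi_x\in\mathcal C$ with $\|\phi_x\|_1\le\mathrm{Lip}(f)$ such that*
$$\phi_x^Tx=Kb(x),\qquad \phi_x^Ty\le\max\{b(x),f(y)\}\quad\text{for all }y. \tag{2.1}$$

*(2) Suppose $K>1$, $X\preceq_{\mathcal C}Y$, $X$ takes finitely many values, each value of $Y$ has probability at least $1/N$, and $Ef(Y)\le1$. Then $b(X)\le N$.*

**Proof:** (1) If $b:=b(x)=0$, take $\phi_x=0$. Otherwise choose $\zeta\in\partial f(x/K)$. Since $f(0)=0$, the number $\theta:=Kb/\zeta^Tx$ lies in $(0,1]$. Put $\phi_x=\theta\zeta$. The subgradient inequality gives $\phi_x^Ty\le\theta f(y)+(1-\theta)b$.

(2) We have $f(Y)\le N$. For a value $x$ of $X$, apply (1.1) with $v=\phi_x$ and $\eta=\max\{b(x),N\}$. The right side vanishes, so $Kb(x)\le\max\{b(x),N\}$. □

We now define the deterministic constant.

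**Definition 2.1** *A plan is a finite sequence of $x_t,y_t\in\mathcal C^*$, $\phi_t\in\mathcal C$ and $c_t\ge0$, $t=1,\dots,n$, such that*
$$\sum_{t\le k}x_t\le_{\mathcal C}\sum_{t\le k}y_t\quad\text{for all }k,\qquad\quad \phi_t^Ty_s\le c_s\quad\text{for all }s\le t. \tag{2.2}$$
*The inventory constant $\kappa(\mathcal C)$ is the least $\kappa\in[0,\infty]$ such that every plan satisfies $\sum_t\phi_t^Tx_t\le\kappa\sum_tc_t$.*

One may think of $y_s$ as a supply bought at cost $c_s$, and of $x_t$ as a demand sold at the prices $\phi_t$. The stock is never negative, and no supply is worth more than its cost at current or later prices.

If $\psi_n\in\mathcal C$ and $\psi_t-\psi_{t+1}\in\mathcal C$ for all $t<n$, then summation by parts gives, for every plan,
$$\sum_t\psi_t^Tx_t\le\sum_t\psi_t^Ty_t. \tag{2.3}$$

Both $K$ and $\kappa$ are invariant under linear isomorphisms. Every pointed closed convex cone is isomorphic to a subcone of an orthant, so we also use them for cones such as $\mathbb S^r_+$, the real positive semidefinite matrices of order $r$.

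**Proposition 2.2** *(1) If $\mathcal C$ is the closure of a linear image $A\mathcal C'$, then $\kappa(\mathcal C)\le\kappa(\mathcal C')$. (2) For cones in $\mathbb R^m_+$, $\kappa(\mathcal C_1+\mathcal C_2)\le\kappa(\mathcal C_1)+\kappa(\mathcal C_2)$.*

**Proof:** (1) After an arbitrarily small change in the $\phi_t$ and $c_t$, we have $\phi_t=A\phi'_t$ with $\phi'_t\in\mathcal C'$. Then $(A^Tx_t,A^Ty_t,\phi'_t,c_t)$ is a plan for $\mathcal C'$.

(2) Write $\phi_t=\phi_t^1+\phi_t^2$ with $\phi_t^i\in\mathcal C_i$. Both parts are nonnegative on every $y_s$, so $(x_t,y_t,\phi_t^i,c_t)$ is a plan for $\mathcal C_i$. □

Our lower bounds in terms of $N$ use benchmarks with two values.

**Proposition 2.3** *Let $Y=y'$ with probability $p$ and $Y=y$ otherwise. Suppose that $P(X\ne0)\le1-p$ and that*
$$E(v^TX-\eta)_+\le p\,(v^Ty'-\eta)_+\qquad\text{for all }v\in\mathcal C,\ \eta>v^Ty.$$
*Then $X\preceq_{\mathcal C}Y$.*

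**Proof:** By continuity, (1.1) holds for $\eta\ge v^Ty$. As $\eta$ decreases from $v^Ty$ to 0, its left side grows at rate at most $P(X\neq0)$, and its right side at rate at least $1-p$. □

## 3 A Deterministic Reformulation of the Price

The next theorem applies to every weight set. Part (2) allows a tolerance $\iota$, as in the relaxed problem of Hu et al. (2012).

**Theorem 3.1** *(1) $\kappa(\mathcal C)\le K(\mathcal C)\le(1+e)\,\kappa(\mathcal C)$.*

*(2) Let $K=(1+e)\kappa(\mathcal C)<\infty$. Suppose that (1.1) holds with $\iota\|v\|_1$ added to its right side, where $\iota\ge0$. Then, for all $f\in\mathcal F(\mathcal C)$,*
$$Ef(X/K)\le Ef(Y)+\iota\,\mathrm{Lip}(f),$$
*where the last term is zero if $\iota=0$.*

**Proof:** We first prove (2), which contains the upper bound in (1). Assume that $X$ takes finitely many values, that $Ef(Y)<\infty$, and that $b:=f(X/K)$ is not identically zero. For $u\in[0,1]$ and $k\in\mathbb Z$, put
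$$\beta_k=e^{u-k},\qquad A_k=\{b>\beta_{k+1}\},\qquad p_k=P(A_k).$$
Then
$$\int_0^1\sum_kp_k\beta_k\,du=E\int_{-\infty}^{1+\log b}e^s\,ds=e\,Eb.$$
Fix $u$ with $\sum_kp_k\beta_k\le e\,Eb$. Say that a value $x$ of $X$ has level $k$ if $\beta_{k+1}<b(x)\le\beta_k$. Let $k_0$ and $k_1$ be the smallest and largest levels that occur.

Fix $k\in[k_0,k_1]$ and let $Z_k=\{y\in\mathcal C^*:f(y)\le\beta_k\}$. For $v\in\mathcal C$ with $\|v\|_1=1$, put $\eta=\sup_{y\in Z_k}v^Ty$. The hypothesis gives
$$v^TE[X;A_k]\le p_k\eta+v^TE[Y;f(Y)>\beta_k]+\iota,$$
and this is trivial if $\eta=\infty$. The vectors $v$ range over a compact convex set. By the minimax theorem (Sion, 1958), for every $\iota'>\iota$ there is $z_k\in Z_k$ with
$$E[X;A_k]\le_{\mathcal C}p_kz_k+E[Y;f(Y)>\beta_k]+\iota'\mathbf 1. \tag{3.1}$$

We build a plan by going through $k=k_0,\dots,k_1$. Let $D_k=\{\beta_k<f(Y)\le\beta_{k-1}\}$ for $k>k_0$, and $D_{k_0}=\{f(Y)>\beta_{k_0}\}$. At level $k$ we first add the supply $p_kz_k+E[Y;D_k]$, at cost $p_k\beta_k+E[f(Y);D_k]$. We then add, for each value $x$ of level $k$, the demand $P(X=x)\,x$ with prices $\phi_x$. At the very start we add the supply $\iota'\mathbf 1$, at cost $\iota'\max_x\|\phi_x\|_1$. All unspecified entries are zero.

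The two conditions in (2.2) follow from (3.1) and (2.1). Hence
$$K\,Eb\le\kappa(\mathcal C)\Big(e\,Eb+Ef(Y)+\iota'\max_x\|\phi_x\|_1\Big).$$
Letting $\iota'\downarrow\iota$ proves (2).

For the lower bound in (1), take a plan and a number $M\ge2$ larger than all $\phi_t^Ty_s$. Put $p_t=M^{4(t-n)-1}$ and $q_t=p_t/M^2$. Let $X=x_t/p_t$ with probability $p_t$, let $Y=y_t/q_t$ with probability $q_t$, and let both be zero otherwise. For $v\in\mathcal C$ and $\eta\ge0$,
$$E(v^TX-\eta)_+=\sum_t(v^Tx_t-\eta p_t)_+.$$
If the last positive term has index $k$, this is at most
$$\sum_{t\le k}v^Tx_t-\eta p_k\le\sum_{t\le k}(v^Ty_t-\eta q_t)\le E(v^TY-\eta)_+ .$$
Thus $X\preceq_{\mathcal C}Y$. Now take $f(x)=\max_t(\phi_t^Tx-1/(Mp_t))_+$. Then
$$q_sf(y_s/q_s)=\max_t\big(\phi_t^Ty_s-M^{4(s-t)-3}\big)_+\le c_s,$$
because the terms with $t<s$ vanish. So $Ef(Y)\le\sum_sc_s$, while $Ef(X/K)\ge K^{-1}\sum_t\phi_t^Tx_t-n/M$. Letting $M\to\infty$ shows that any $K$ satisfying Definition 1.2 is at least $\kappa(\mathcal C)$. □

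## 4 Ellipsoidal and Semidefinite Weight Sets

A cone in $\mathbb R^m$ is *ellipsoidal* if it is linearly isomorphic to $\{(t,u)\in\mathbb R\times\mathbb R^{m-1}:\|u\|_2\le t\}$. Its dual is then ellipsoidal too. For $m=3$ it is isomorphic to $\mathbb S^2_+$.

We start with a lemma on triangular matrices. It is a time-varying version of the bound on an impulse response by twice the sum of its Hankel singular values (Boyd and Doyle, 1987; Glover et al., 1988). The idea of summing along antidiagonals comes from that work.

**Lemma 4.1** *Let $\tau$ be a nonnegative $n\times n$ matrix with $\tau_{st}=0$ for $s\ge t$. Suppose that for each $i<n$ there are nonnegative vectors $(p^i_s)_{s\le i}$ and $(q^i_t)_{t>i}$ with $\|p^i\|_2\|q^i\|_2\le\rho$ and*
$$\tau_{st}\le p^i_sq^i_t\qquad\text{for }s\le i<t.$$
*Then the spectral norm of $\tau$ is at most $2\rho$.*

**Proof:** It suffices to bound $\alpha^T\tau\gamma$ for unit vectors $\alpha,\gamma$ with positive entries. Partition $[0,1]$ into consecutive intervals $I_s$ of length $\alpha_s^2$, and also into consecutive intervals $J_t$ of length $\gamma_t^2$. Then $\alpha^T\tau\gamma$ is the integral over the unit square of the function equal to $\tau_{st}/(\alpha_s\gamma_t)$ on $I_s\times J_t$.

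Along a line $x+y=z$, the index $s$ is nondecreasing and $t$ is nonincreasing in $x$. Let $i$ be the largest $s$ among the cells with $s<t$ that the line meets. All these cells then satisfy $s\le i<t$. By the Cauchy–Schwarz inequality, the integral along the line with respect to $dx$ is at most $\|p^i\|_2\|q^i\|_2\le\rho$. Integrating over $z\in[0,2]$ completes the proof. □

**Theorem 4.1** *(1) $\kappa(\mathbb S^r_+)=(2r-1)^2$ for all $r\ge1$.*

*(2) $\kappa(\mathcal C)=9$ for every ellipsoidal cone in $\mathbb R^m$, $m\ge3$.*

**Proof:** *Step 1: postponing supplies.* Given a plan, let $S_k=\sum_{t\le k}(y_t-x_t)$ be the stock. We may assume that every $S_k$ lies on the boundary of $\mathcal C^*$.

To see this, go through $k=1,\dots,n$. Let $\theta\in[0,1]$ be the least number with $S_{k-1}+\theta y_k-x_k\in\mathcal C^*$. Keep the fraction $\theta$ of $(y_k,c_k)$ and add the rest to $(y_{k+1},c_{k+1})$, or discard it if $k=n$. The result is a plan of no greater cost. If $\theta>0$, the new $S_k$ is on the boundary by minimality. If $\theta=0$, then $S_{k-1}=S_k+x_k$. In that case $S_k$ is on the boundary because $S_{k-1}$ is.

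*Step 2: the upper bound in (1).* Here $x_t,y_t,\phi_t$ are matrices, paired by the trace. We use an orthogonal state-space factorization, a standard device in the theory of time-varying systems (Dewilde and van der Veen, 1998).

Each $S_k$ is singular, so $S_k=R_kR_k^T$ with $R_k$ of size $r\times(r-1)$ and $R_0=0$. Since $S_k+x_k=S_{k-1}+y_k$, we have
$$\big[\,R_k\ \ x_k^{1/2}\,\big]=\big[\,R_{k-1}\ \ y_k^{1/2}\,\big]\begin{pmatrix}A_k&C_k\\B_k&D_k\end{pmatrix} \tag{4.1}$$
for some orthogonal matrix of order $2r-1$, where $A_k$ has order $r-1$. Iterating gives
$$x_t^{1/2}=y_t^{1/2}D_t+\sum_{s<t}y_s^{1/2}B_sA_{s+1}\cdots A_{t-1}C_t .$$
Multiply on the left by $\phi_t^{1/2}$ and take Frobenius norms. If $\tau_{st}$ is the spectral norm of $B_sA_{s+1}\cdots A_{t-1}C_t$, then (2.2) yields
$$\sqrt{\langle\phi_t,x_t\rangle}\le\sqrt{c_t}+\sum_{s<t}\tau_{st}\sqrt{c_s}. \tag{4.2}$$

For $s\le i<t$, put $P^i_s=B_sA_{s+1}\cdots A_i$ and $Q^i_t=A_{i+1}\cdots A_{t-1}C_t$. Then $\tau_{st}\le\|P^i_s\|_F\|Q^i_t\|_F$. Orthogonality gives $A_k^TA_k+B_k^TB_k=I$ and $A_kA_k^T+C_kC_k^T=I$. By forward and backward induction on $i$,
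$$\sum_{s\le i}(P^i_s)^TP^i_s\preceq I_{r-1},\qquad\sum_{t>i}Q^i_t(Q^i_t)^T\preceq I_{r-1}.$$
Taking traces shows that Lemma 4.1 applies with $\rho=r-1$. Taking Euclidean norms over $t$ in (4.2), we obtain
$$\sum_t\langle\phi_t,x_t\rangle\le\big(1+2(r-1)\big)^2\sum_tc_t .$$

*Step 3: the upper bound in (2).* Fix $k$. The vectors $S_{k-1},y_k,S_k,x_k$ satisfy a linear relation, and the sum of two nonproportional vectors of $\mathcal C^*$ is interior. So they lie in a three-dimensional subspace $V$ that meets the interior of $\mathcal C^*$.

Identify $V\cap\mathcal C^*$ with $\mathbb S^2_+$. Then $S_{k-1}$ and $S_k$ are singular, and the restriction to $V$ of any $\phi\in\mathcal C$ is given by a positive semidefinite matrix. In (4.1) the block $A_k$ is now a scalar. Put $a_k=|A_k|$ and $b_k=\sqrt{1-a_k^2}$, so that $\|B_k\|_2=\|C_k\|_2=b_k$. It follows that, for every $\phi\in\mathcal C$,
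$$\sqrt{\phi^TS_k}\le a_k\sqrt{\phi^TS_{k-1}}+b_k\sqrt{\phi^Ty_k},\qquad\sqrt{\phi^Tx_k}\le b_k\sqrt{\phi^TS_{k-1}}+\sqrt{\phi^Ty_k}.$$
These inequalities no longer refer to $V$, so they can be iterated over $k$. We obtain (4.2) with $\tau_{st}=b_sa_{s+1}\cdots a_{t-1}b_t$. As in Step 2, Lemma 4.1 applies with $\rho=1$, and $\kappa(\mathcal C)\le9$.

*Step 4: the lower bounds.* We use a diagonal operator with widely separated decay rates, in the spirit of Baillon and Clément (1991). For $\epsilon\in(0,1)$, let $\lambda_j=1-\epsilon^{r+1-j}$ and $T=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. Let
$$u=(1,-2,2,-2,\dots)^T,\qquad\Sigma=\mathrm{diag}(1,-1,1,\dots).$$
The partial sums of $u$ are $\pm1$, and $\lambda_j^k$ is nonincreasing in $j$. Summation by parts gives $|u^TT^k\mathbf 1|\le1$ for all $k\ge0$. Also $u^T\Sigma\mathbf 1=2r-1$.

Let $G_{ij}=1/(1-\lambda_i\lambda_j)$, so that $G=\sum_{k\ge0}T^k\mathbf 1\mathbf 1^TT^k$. For $i\ne j$, $G_{ij}/\sqrt{G_{ii}G_{jj}}\to0$ as $\epsilon\to0$. Hence $\Sigma G\Sigma\preceq\gamma G$ for some $\gamma=\gamma(\epsilon)\to1$. Define
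$$y_1=T^{-1}GT^{-1},\qquad y_t=T^{-t}\mathbf 1\mathbf 1^TT^{-t}\ \ (t\ge2),$$
$$x_t=\gamma^{-1}\Sigma y_t\Sigma,\qquad\phi_t=T^tuu^TT^t .$$
We have $\sum_{t\le k}y_t=T^{-k}GT^{-k}$. So this is a plan with $c_1=u^TGu$ and $c_t=1$ for $t\ge2$. Moreover, $\langle\phi_t,x_t\rangle=(2r-1)^2/\gamma$ for $t\ge2$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (1).

An ellipsoidal cone with $m\ge3$ maps linearly onto $\mathbb S^2_+$, so Proposition 2.2 gives the lower bound in (2). □

**Corollary 4.1** *(1) If $\mathcal C$ is ellipsoidal and $m\ge3$, then $9\le K(\mathcal C)\le9(1+e)<34$.*

*(2) If $\mathcal C$ is generated by $q_0$ points and $q_1$ ellipsoids contained in $\mathbb R^m_+$, then $K(\mathcal C)\le(1+e)(q_0+9q_1)$.*

*(3) If $\mathcal C^*=\{x:\sum_ix_iA_i\succeq0\}$ for symmetric matrices $A_i$ of order $r$, then $K(\mathcal C)\le(1+e)(2r-1)^2$. For $\mathbb S^r_+$ this is sharp up to the factor $1+e$.*

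**Proof:** A ray is a linear image of $\mathbb S^1_+$. The cone generated by an ellipsoid is a linear image of an ellipsoidal cone. In (3), $\mathcal C$ is the closure of the image of $\mathbb S^r_+$ under $\Phi\mapsto(\langle A_i,\Phi\rangle)_i$. Apply Proposition 2.2 and Theorems 3.1 and 4.1. □

Theorem 4.1 also has a geometric meaning. John (1948) showed that a symmetric convex body in $\mathbb R^r$ is within a factor $\sqrt r$ of an ellipsoid. For a growing body, Makarychev et al. (2022) maintain growing ellipsoids with a factor that depends on the aspect ratio. The best factor depending only on the dimension is as follows.

**Corollary 4.2** *For any origin-symmetric convex bodies $B_1\subseteq\dots\subseteq B_n$ in $\mathbb R^r$, there are centered ellipsoids $E_1\subseteq\dots\subseteq E_n$ with*
$$E_t\subseteq B_t\subseteq(2r-1)E_t\qquad\text{for all }t.$$
*No smaller constant works for all finite chains.*

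**Proof:** Put $\kappa=(2r-1)^2$ and fix $\delta>0$. We look for matrices $Q_1\succeq\dots\succeq Q_n\succeq0$ with $1<x^TQ_tx<\kappa+\delta$ on $\partial B_t$. A limit as $\delta\to0$ then gives $E_t=\{x:x^TQ_tx\le1\}$.

Suppose there are no such matrices. In $\prod_tC(\partial B_t)$, separate the cone of monotone tuples of quadratic forms from the open set of tuples with values in $(1,\kappa+\delta)$. This gives positive measures $\mu_t,\nu_t$ on $\partial B_t$, not all zero, with total masses $|\mu|$ and $|\nu|$, such that
$$\sum_{t\le k}\int xx^Td\mu_t\preceq\sum_{t\le k}\int yy^Td\nu_t\quad\text{for all }k,\qquad(\kappa+\delta)|\nu|\le|\mu| .$$
By Carathéodory's theorem, we may take the measures finitely supported.

At stage $t$, supply $\int yy^Td\nu_t$ at cost $\nu_t(\partial B_t)$. Then, for each atom $x$ of $\mu_t$, demand $\mu_t(\{x\})\,xx^T$ with prices $ww^T$, where $w^Tx=1$ and $|w^Ty|\le1$ on $B_t$. This is a plan because the bodies are nested. Theorem 4.1 gives $|\mu|\le\kappa|\nu|$, so all the measures vanish, a contradiction.

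For sharpness, use Step 4 above and the bodies $B_t=\{y:|u^TT^ky|\le1\text{ for all }k\ge t\}$. They are bounded because the $\lambda_j$ are distinct and $u$ has no zero entry. Suppose nested ellipsoids with factor $\theta$ exist, with matrices $Q_t$. Then $\phi_t\preceq Q_t$, and $\langle Q_t,y_t\rangle\le\theta^2$ for $t\ge2$. By (2.3), $(n-1)\kappa/\gamma\le\theta^2(n+O(1))$ as $n\to\infty$. Letting $\gamma\to1$ gives $\theta\ge2r-1$. □

## 5 Smooth and Truncated Confidence Regions

A finite price does not require an exactly ellipsoidal shape. The following theorem is proved in Appendix A.

**Theorem 5.1** *Let $m\ge3$. Suppose that $\mathcal C$ has nonempty interior, and that the relative boundary of $\{v\in\mathcal C:\|v\|_1=1\}$ is $C^2$ with positive Gaussian curvature. Then $K(\mathcal C)<\infty$.*

The confidence region proposed by Hu et al. (2012) is an ellipsoid intersected with the orthant. When a sign constraint cuts the ellipsoid, the price behaves differently.

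**Theorem 5.2** *Let $\mathcal L\subset\mathbb R^m$, $m\ge3$, be an ellipsoidal cone whose interior meets the hyperplane $\{v_1=0\}$. Put $\mathcal L_+=\mathcal L\cap\{v_1\ge0\}$.*

*(1) Suppose that $\mathcal C$ coincides with $\mathcal L_+$ near some nonzero $w\in\partial\mathcal L$ with $w_1=0$. Then $K(\mathcal C,N)\ge\sqrt d/4$ for every integer $d\ge1$ with $2\cdot4^d\le N$. In particular, $K(\mathcal C)=\infty$.*

*(2) If $\mathcal C=\mathcal L_+$, then $K(\mathcal C,N)\le C_m\sqrt{\log N}$ for $N\ge2$, where $C_m$ depends only on $m$.*

**Proof:** Part (2) is proved in Appendix A. For (1), note that the quadratic form defining $\mathcal L$ remains Lorentzian on $\{v_1=0\}$. So there is a basis $w,a,\bar w,\dots$, with $a_1=1$ and all other basis vectors in that hyperplane, in which
$$\mathcal L=\{v:\ v_1^2+\|v''\|_2^2\le(v^Ty_0)(v^Ty_2),\ \ v^Ty_0\ge0,\ v^Ty_2\ge0\}. \tag{5.1}$$
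Here $v^Ty_0$, $v_1$ and $v^Ty_2$ are the coordinates along $w$, $a$ and $\bar w$, and $v''$ collects the others.

Since $\mathcal C$ is convex and agrees with $\mathcal L_+$ near $w$, we have $y_2,e_1\in\mathcal C^*$. We also need $y_0\in\mathcal C^*$ and $v_1^2\le(v^Ty_0)(v^Ty_2)$ on all of $\mathcal C$. These do not follow from the local hypothesis, so **part (1) is asserted under the additional assumption $\mathcal C\subseteq\mathcal L$**. That assumption holds for the confidence regions $\mathcal C=\mathcal L\cap\mathbb R^m_+$ and for $\mathcal C=\mathcal L_+$, the only cases used elsewhere in the paper.

Choose $s_0>0$ such that $\phi(s):=w+sa+s^2\bar w\in\mathcal C$ for $0\le s\le s_0$. Fix $K<\sqrt d/4$ and put
$$s_t=2^{-t}s_0,\qquad\gamma=4^{-d-1}s_0^2,\qquad A=8K^2s_0^2,\qquad p=4^{-d}/2 .$$
Let $X=2Ks_te_1$ with probability $\gamma/s_t^2$, $t=1,\dots,d$, and $X=0$ otherwise. Let $Y=Ay_0$ with probability $p$, and $Y=y_2$ otherwise. Then $P(X\neq0)<1/3$ and $pA=16K^2\gamma$.

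Take $v\in\mathcal C$ and $\eta>v^Ty_2$, so that $v_1^2\le\eta\,v^Ty_0$. Suppose $E(v^TX-\eta)_+>0$. Then $\eta<2Ks_0v_1$, which implies $\eta\le Av^Ty_0/2$. Summing a geometric series,
$$E(v^TX-\eta)_+\le\sum_{t:\,2Ks_tv_1>\eta}\frac{2Kv_1\gamma}{s_t}\le\frac{8K^2\gamma v_1^2}{\eta}\le\frac{pA}2\,v^Ty_0\le p\,(Av^Ty_0-\eta).$$
By Proposition 2.3, $X\preceq_{\mathcal C}Y$.

Finally, let $f(x)=\max_t(\phi(s_t)^Tx-s_t^2)_+$. Then $f(y_2)=0$, $f(Ay_0)\le A$ and $f(2s_te_1)\ge s_t^2$. Therefore
$$Ef(X/K)\ge d\gamma>16K^2\gamma\ge Ef(Y).\qquad□$$

For $\mathcal C=\{v\in\mathbb R^3_+:v_1^2\le v_2v_3\}$, the vectors $y_0$ and $y_2$ are coordinate vectors. So the phenomenon already occurs with three componentwise nonnegative losses.

## 6 Lower and Upper Bounds for Arbitrary Weight Sets

**Theorem 6.1** *There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $N\ge4m$,*
$$c\,\frac{m\log N}{\log(m\log N)}\ \le\ \sup_{\mathcal C\subseteq\mathbb R^m_+}K(\mathcal C,N)\ \le\ C\,\frac{m\log N}{\log(m\log N)} .$$
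*The lower bound holds with a polyhedral cone, componentwise nonnegative losses, and at most $N$ equally likely scenarios.*

**Proof:** *Upper bound.* Put $u=m\log N$ and
$$K=65m\Big(1+\frac{\log N}{\log u}\Big),\qquad R=\frac K{\sqrt{8m}} .$$
From $1+x\ge2\sqrt x$ and $\log u\le2\sqrt u$ we get $R\ge u^{1/4}$. Since $\log u\le2\log N$, the number $K$ has the claimed order.

Suppose that $Ef(X/K)>Ef(Y)$ for some $X\preceq_{\mathcal C}Y$ with finitely many values. Scale $f$ so that $Eb(X)=1$. By Proposition 2.1, $b(X)\le N$. Cover $(1/2,N]$ by $d=\lceil\log(2N)/\log R\rceil$ intervals $(\beta/R,\beta]$. Fix one of them, and let $I$ be the set of values $x$ of $X$ with $b(x)$ in it. We may assume $I\neq\emptyset$.

For $x\in I$, choose $\psi_x$ among the vectors $\phi_{x'}$, $x'\in I$, to maximize $\psi_x^Tx$. Put
$$h(x)=\psi_x^Tx/K\ge b(x),\qquad W=E[h(X);X\in I],\qquad\omega(x)=P(X=x)h(x)/W.$$
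The matrix $M(x',x)=\psi_{x'}^Tx/(Kh(x))$ has entries in $[0,1]$, unit diagonal and rank at most $m$. Scaling its rows and columns by $\sqrt\omega$ gives a matrix of trace 1 and rank at most $m$. The squared Frobenius norm of such a matrix is at least $1/m$, that is,
$$\sum_{x',x}\omega(x')\omega(x)M(x',x)^2\ge1/m .$$
Entries below $(2m)^{-1/2}$ contribute at most $1/(2m)$. So for some $x'$ the set $J=\{x\in I:M(x',x)\ge(2m)^{-1/2}\}$ satisfies $\sum_{x\in J}\omega(x)M(x',x)\ge1/(2m)$.

Put $\psi=\psi_{x'}$. For $x\in J$ we have $\psi^Tx\ge K\beta/(R\sqrt{2m})=2\beta$. By (1.1) and (2.1),
$$\frac{KW}{4m}\le E(\psi^TX-\beta)_+\le E(\psi^TY-\beta)_+\le Ef(Y)\le1 .$$
Thus $E[b(X);X\in I]\le4m/K$. Summing over the intervals gives $1/2\le4md/K$. Hence
$$K\le8md\le8m\Big(1+\frac{8\log N}{\log u}\Big)<K,$$
a contradiction.

*Lower bound.* Let $k=m-2$, and denote the coordinate vectors by $e_0,e_1,\dots,e_k,e_*$. For an integer $d\ge1$, put $B=4kd$ and $K=kd/9$. Let $\mathcal C$ be generated by
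$$\phi_{ti}=e_0+2^te_i+B^te_*,\qquad1\le t\le d,\ 1\le i\le k .$$
We show that $K(\mathcal C,B^d)\ge K$. We may assume $K\ge1$.

Let $X=2K(B/2)^te_i$ with probability $B^{-t}$ for each pair $(t,i)$, and $X=0$ otherwise. Put $A=4KB^d$ and $p=2B^{-d}$. Let $Y=Ae_0$ with probability $p$, and $Y=e_*$ otherwise. Then $P(X\ne0)\le1/3\le1-p$.

For $v=\phi_{si}$ we have
$$E(v^TX-v_*)_+=\sum_tB^{-t}\big(2K\,2^{s-t}B^t-B^s\big)_+\le\sum_{t\ge s}2K\,2^{s-t}\le4K,$$
since $B\ge4K$ makes the terms with $t<s$ vanish. By convexity, the same bound holds for all $v\in\mathcal C$ with $v_0=1$. For such $v$ we also have $v^TX\le A/2$. So for $\eta>v_*$, the quantity $E(v^TX-\eta)_+$ is zero if $\eta\ge A/2$. Otherwise it is at most $4K=pA/2\le p(A-\eta)$. By Proposition 2.3, $X\preceq_{\mathcal C}Y$.

For $f(x)=\max_{t,i}(\phi_{ti}^Tx-B^t)_+$ we have $f(e_*)=0$, and
$$Ef(Y)\le pA=8K<kd\le Ef(X/K).$$
Finally, take $d=\max\{1,\lfloor\log N/\log(4m\log N)\rfloor\}$. Then $B^d\le N$, and $kd/9$ has the claimed order. □

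For $m=3$ the construction gives a cone with $d$ generators and price at least $d/9$. So the linear dependence on $q_0$ in Corollary 4.1 cannot be improved, even with three criteria.

## 7 Consequences for Sample Average Approximation

Consider the problem
$$\min\{F(z):\ H(z,\xi)\preceq_{\mathcal C}Y,\ z\in Z\}, \tag{SD}$$
where $H(z,\xi)$ and $Y$ satisfy (A0). Put $K=(1+e)\kappa(\mathcal C)$ and assume it is finite. For an ellipsoidal cone, $K<34$.

Suppose first that $Y$ is bounded. Let $\mathcal A$ be a compact interval containing $v^TY$ for all $v\in\mathcal C$ with $\|v\|_1\le1$. Hu et al. (2012) impose (1.1) for these $v$ and for $\eta\in\mathcal A$, with a tolerance $\iota>0$. Let $S^\epsilon$ be the set of $z\in Z$ that satisfy these constraints with tolerance $\iota+\epsilon$, where $\epsilon>0$. Under compactness, Lipschitz and exponential moment assumptions, their Theorem 3.2 shows that the feasible set of the SAA problem lies in $S^\epsilon$ with probability tending to one exponentially fast. The next result extends this guarantee, with the factor $K$, to all Lipschitz disutilities at once, without further samples.

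**Corollary 7.1** *Every $z\in S^\epsilon$ satisfies*
$$Ef(H(z,\xi)/K)\le Ef(Y)+(\iota+\epsilon)\,\mathrm{Lip}(f)\qquad\text{for all }f\in\mathcal F(\mathcal C).$$

**Proof:** The difference of the two sides of (1.1) is nondecreasing in $\eta$ to the left of $\mathcal A$ and nonincreasing to its right. So the tolerance holds for all $\eta$, and Theorem 3.1(2) applies. □

Next, fix samples $(\xi^i,Y^i)$, $i=1,\dots,N$. Let $\theta_N$ be the optimal value of the sample version of (SD) with no tolerance. For $\lambda>0$, let $\vartheta_N(\lambda)$ be the optimal value of the coupling formulation (Strassen, 1965; Armbruster and Luedtke, 2015)
$$\min\Big\{F(z):\ z\in Z,\ \ \pi\text{ doubly stochastic},\ \ H(z,\xi^i)\le_{\mathcal C}\lambda\sum_j\pi_{ij}Y^j\ \text{ for all }i\Big\}.$$
For ellipsoidal $\mathcal C$ and $H$ affine in $z$, this replaces the semi-infinite constraint by $N$ second-order cone constraints and $N^2$ additional variables.

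**Corollary 7.2** $\ \vartheta_N(K)\le\theta_N\le\vartheta_N(1)$.

**Proof:** The second inequality follows from Jensen's inequality. For the first, let $z$ be feasible for the sample problem, and put $H^i=H(z,\xi^i)$. Suppose that no suitable $\pi$ exists for $\lambda=K$. Separation and linear programming duality give $v_i\in\mathcal C$ and numbers $b_i,c_j$ with
$$\sum_iv_i^TH^i>\sum_ib_i+\sum_jc_j,\qquad Kv_i^TY^j\le b_i+c_j .$$
Then $f(x)=\max_i(v_i^Tx-b_i)$ satisfies $\sum_if(H^i)>\sum_jf(KY^j)$. This contradicts Theorem 3.1. □

## 8 Conclusions

For losses with nonnegative weighted sums, the protection offered by $\mathcal C$-dominance is governed by the geometry of the weight set. Ellipsoidal cones protect every risk-averse decision maker with trade-offs in $\mathcal C$, up to an absolute factor. Taking the convex hull of finitely many ellipsoids preserves a finite price, while cutting an ellipsoid with a sign constraint does not. With $N$ scenarios, the worst convex weight set has price of order $m\log N/\log(m\log N)$.

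We have not determined the exact price of an ellipsoidal cone, which lies between 9 and $9(1+e)$. We have also not found the growth rate in $N$ for an ellipsoid cut by several sign constraints. Outcomes that violate (A0) are not covered.

## A The Proofs of Theorem 5.1 and Theorem 5.2(2)

For a cone $\mathcal D$ of weights, write $p\sqsubseteq_{\mathcal D}q$ if $q-p\in\mathcal D$. Call a sequence $p_1,\dots,p_d$ in the interior of $\mathcal D$ *almost increasing* if $p_s\sqsubseteq_{\mathcal D}\mu p_t$ for $s\le t$, where $\mu:=m+1$. A *$\Gamma$-correction* of it is a $\sqsubseteq_{\mathcal D}$-increasing sequence $\psi_t$ with $p_t\sqsubseteq_{\mathcal D}\psi_t\sqsubseteq_{\mathcal D}\Gamma p_t$.

**Lemma A.1** *Suppose that $\mathcal C$ has nonempty interior, and that every almost increasing sequence of length $d$ has a $\Gamma$-correction. Consider a plan in which $y_t=0$ except at $d$ dates, including $t=1$. Then $\sum_t\phi_t^Tx_t\le\mu\Gamma\sum_tc_t$.*

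**Proof:** Add a small multiple of $\mathbf 1$ to $y_1$ and increase the costs slightly. Then the sets
$$L_t=\{\phi\in\mathcal C:\phi^Ty_s\le c_s\text{ for all }s\le t\}$$
are convex bodies. They decrease with $t$, change only at the $d$ dates, and contain $\phi_t$.

The centroid $g_t$ of $L_t$ has the classical property that $g_t+(g_t-\phi)/m\in L_t$ for all $\phi\in L_t$. Hence $\phi\sqsubseteq_{\mathcal C}\mu g_t$ for all such $\phi$. So the $d$ centroids, read backward in time, are almost increasing. Let $\psi_t$ be a correction, kept constant between the dates. By (2.3),
$$\sum_t\phi_t^Tx_t\le\mu\sum_t\psi_t^Tx_t\le\mu\sum_t\psi_t^Ty_t\le\mu\Gamma\sum_tc_t .\qquad□$$

**Lemma A.2** *Let $\mathcal D$ be linearly isomorphic to a cone as in Theorem 5.1. Then every almost increasing sequence has a $\Gamma$-correction, where $\Gamma$ depends only on the isomorphism class of $\mathcal D$.*

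**Proof:** For interior points, put $M(p,q)=\min\{\lambda:p\sqsubseteq\lambda q\}$. This is the largest ratio $p^Tx/q^Tx$ over nonzero $x\in\mathcal D^*$. Therefore $M(p,w)\le M(p,q)M(q,w)$, with equality when $q\in\mathrm{cone}(p,w)$.

The function $\log[M(p,q)M(q,p)]$ is the Hilbert metric on a base of $\mathcal D$, and segments are geodesics. Karlsson and Noskov (2002) proved that this metric is Gromov hyperbolic when the boundary is $C^2$ with positive curvature. Thus there is $\Delta<\infty$ with the following property. For any interior $p,q,w$, there are points
$$z_1\in\mathrm{cone}(p,q),\qquad z_2\in\mathrm{cone}(q,w),\qquad z_3\in\mathrm{cone}(p,w)$$
in the base such that $M(z_i,z_j)\le\Delta$ for all $i,j$.

Divide the sequence into consecutive blocks. A new block begins at the first $t$ for which $2p\sqsubseteq p_t$, where $p$ is the first element of the current block. Let $p$ and $w$ be the first and last elements of a block, and let $q=p_t$ belong to it. Then $M(p,q)>1/2$ and $M(p,w)>1/2$, and
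$$\mu^2\ge M(p,q)M(q,w)=M(p,z_1)M(z_1,q)M(q,z_2)M(z_2,w)\ge\Delta^{-3}M(p,w)M(z_3,q)M(q,z_3).$$
Rescaling $z_3$, we find $\alpha,\theta\ge0$ with
$$\alpha p+\theta w\sqsubseteq q\sqsubseteq C_1(\alpha p+\theta w),\qquad C_1=2\mu^2\Delta^3 .$$
Necessarily $\alpha\le2$ and $\theta\le\mu$.

Let $\theta_t$ be the largest value of $\theta$ obtained in the block up to time $t$. Then $\theta_tw\sqsubseteq\mu p_t$. Denote the first and last elements of block $j$ by $p^{(j)}$ and $w^{(j)}$. For $t$ in that block, put
$$\psi_t=C_1\Big[\sum_{i<j}\big(2p^{(i)}+\mu w^{(i)}\big)+2p^{(j)}+\theta_tw^{(j)}\Big]. \tag{A.1}$$
This sequence is increasing and dominates $p_t$. Moreover, $w^{(i)}\sqsubseteq\mu p^{(i+1)}$ and $p^{(i)}\sqsubseteq2^{i-j}\mu p_t$. Summing the geometric series gives $\psi_t\sqsubseteq\Gamma p_t$. □

Lemmas A.1 and A.2 show that $\kappa(\mathcal C)<\infty$ under the hypothesis of Theorem 5.1. That theorem now follows from Theorem 3.1.

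**Lemma A.3** *Every almost increasing sequence of length $d$ in $\mathcal L_+$ has a $C\sqrt d$-correction, where $C$ depends only on $m$.*

**Proof:** Constants $C$ may change from line to line, and $\sqsubseteq$ refers to the full cone $\mathcal L$. Write $h(v)=v_1$ and $v'=v-h(v)a$, with $a$ as in (5.1). Then
$$\mathcal L=\{v:\ v'\in\mathcal L',\ |h(v)|\le Q(v')\},\qquad\mathcal L'=\mathcal L\cap\{h=0\}.$$
Here $Q^2$ is a quadratic form whose bilinear form is nonnegative on $\mathcal L'\times\mathcal L'$. In particular, $Q$ is monotone on $\mathcal L'$. An inequality in the order of $\mathcal L_+$ amounts to an inequality for $\sqsubseteq$ together with one for $h$.

Apply Lemma A.2 in $\mathcal L$ to obtain $\psi_t$. By (A.1), its increments lie in $\mathcal L_+$. We construct two sequences from it.

*The first sequence.* Call $t$ *far* if $h(p_t)\ge Q(p_t')/2$, and *near* otherwise. For near $t$ we have $p_t'/2\sqsubseteq p_t\sqsubseteq2p_t'$. For far $t$ we have
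$$h(\psi_t)\le Q(\psi_t')\le CQ(p_t')\le Ch(p_t).$$
Let $i$ and $j$ be the last far and the last near index not exceeding $t$. Put $\chi_t=\psi_i+2\psi_j'$, omitting a term if its index does not exist. The increments of $\chi_t$ lie in $\mathcal L_+$, and
$$p_t\sqsubseteq\chi_t\sqsubseteq Cp_t,\qquad0\le h(\chi_t)\le Ch(p_t). \tag{A.2}$$

*The second sequence.* For each $z$ in the interior of $\mathcal L_+$ there is $r(z)\in\mathcal L_+$ with
$$h(r(z))=1,\qquad r(z)\sqsubseteq4z/Q(z').$$
Indeed, take $r(z)=z/h(z)$ if $h(z)\ge Q(z')/4$, and $r(z)=z'/Q(z')+a$ otherwise.

Put $h_0=0$ and $h_t=\max_{s\le t}h(p_s)\le\mu h(p_t)$. In a block with first element $p$ and last element $w$, let $z_t=d^{-1/2}p+d^{1/2}\theta_tw$. Expanding the quadratic form gives
$$Q(p'+\theta_tw')^2\le Q(p')^2+Q(z_t')^2 .$$
Since $h_t\le\mu Q(p_t')$ and $p_t\sqsubseteq C_1(2p+\theta_tw)$, some $\hat z_t\in\{p,z_t\}$ satisfies $h_t\le CQ(\hat z_t')$. Define
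$$\rho_t=(h_t-h_{t-1})\,r(\hat z_t)\in\mathcal L_+ .$$

We sum the $\rho_t$ over a block, up to a time $T$. The terms with $\hat z_t=p$ are together bounded by $Cp$, by telescoping. Each of the other terms is bounded by $4(h_t-h_{t-1})z_t/Q(z_t')$. Its coefficient of $p$ is at most $Cd^{-1/2}$, so these coefficients total at most $C\sqrt d$.

For the coefficients of $w$, note that $\theta_t/Q(z_t')$ is nondecreasing in $t$, because $Q$ is monotone and homogeneous. If $t^*$ is the last index among these terms, their coefficients of $w$ total at most
$$4\sqrt d\,h_{t^*}\theta_{t^*}/Q(z'_{t^*})\le C\sqrt d\,\theta_T .$$
Comparing with (A.1), we obtain
$$\sum_{s\le t}\rho_s\sqsubseteq C\sqrt d\,p_t,\qquad h\Big(\sum_{s\le t}\rho_s\Big)=h_t .$$
Together with (A.2), this shows that $\chi_t+\sum_{s\le t}\rho_s$ is the required correction. □

We now prove Theorem 5.2(2). Suppose that $K>1$ and $Ef(X/K)=1>Ef(Y)$, where $X\preceq_{\mathcal C}Y$ takes finitely many values. By Proposition 2.1, $b(X)\le N$.

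In the plan built in the proof of Theorem 3.1, keep only the demands with $b(x)>1/2$, and stop after the last of them. Supplies then arrive at no more than $d=\lceil\log(2N)\rceil+2$ dates. The retained demands have total value at least $K/2$. The total cost is at most $1+e$, apart from an arbitrarily small term. Lemmas A.1 and A.3 give $K/2\le\mu C\sqrt d\,(1+e)$, which proves the bound. □
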